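\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\def\X{\mathbb{X}}
\def\A{\mathbb{A}}
\def\E{\mathbb{E}}
\def\K{\mathbb{K}}
\def\Fc{\mathcal{F}}
\def\Gr{{\rm Gr}(A)}
\def\ow{\overline{w}}
\newcommand{\as}[1]{{\rm(}$\mathbf{#1}${\rm)}}

\title{Average-Cost Markov Decision Processes with Weakly Continuous Transition Probabilities: Infinite Relative Values and Sample-Path Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies average-cost Markov Decision Processes with Borel state and action spaces, weakly continuous transition probabilities, and $\K$-inf-compact costs that are bounded below. Feinberg, Kasyanov, and Zadoianchuk proved that a stationary optimal policy exists if the relative discounted values have a finite lower limit at every state. We improve this theorem in two ways. (i)~The lower limit may be infinite. It suffices that, from each state, some policy makes a fixed unbounded concave function of an associated excess cost integrable. For bounded costs this yields a nonrandomized stationary optimal policy, even in models where the optimality inequality has no finite solution bounded below. For unbounded costs, optimality at the states with an infinite limit is proved under uniform integrability, which cannot be omitted. (ii)~If costs are bounded or inf-compact, the realized average costs of the same policy converge to their least attainable value in probability and, almost surely, in logarithmic density. They converge almost surely under an integral test on minimal truncated discounted costs, and this test is sharp as a rate condition. Neither irreducibility nor ergodicity is assumed.
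\end{abstract}

\section{Introduction}\label{s1}

This paper weakens the hypothesis and strengthens the conclusion of the main theorem of Feinberg, Kasyanov, and Zadoianchuk~\cite[Theorem~5.2]{FKZ} on average-cost Markov Decision Processes (MDPs). We keep their continuity Assumption~\as{W^*} and, like them, suppose that the average cost is finite for some state and policy. There are three contributions.

(i) Their boundedness Assumption~\as{\underline{B}} is replaced by a strictly weaker moment condition, Assumption~\as{B_\psi}. It yields a stationary policy that is average-cost optimal if costs are bounded. For unbounded costs, the policy is optimal at each state where the limiting relative value is finite or the average costs are uniformly integrable (Theorem~\ref{main}(a)).

(ii) For bounded or inf-compact costs, this policy is also optimal along almost every trajectory, in the sense of convergence in logarithmic density. Under an integral test it is sample-path optimal in the usual sense (Theorem~\ref{main}(c,d)).

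(iii) For bounded costs and dominated transition probabilities, if relative values are bounded at the states with low costs, the exact growth condition at the other states is $o(1/(1-\alpha))$, where $\alpha$ is the discount factor (Theorem~\ref{dom}).

The vanishing discount method for unbounded costs was developed by Sennott~\cite{Sen} for countable state spaces and by Sch\"al~\cite{Schal} for Borel state spaces and compact action sets. Sch\"al's Assumption~\as{B} requires the relative discounted value at each state to be bounded in $\alpha$. Feinberg and Lewis~\cite{FL} treated noncompact action sets under weak continuity. The theorem in~\cite{FKZ} covers both settings and requires only a finite lower limit as $\alpha\uparrow1$.

Later work includes the optimality equations of Feinberg, Kasyanov, and Liang~\cite{FKL}, the setwise continuous theory of Feinberg and Kasyanov~\cite{FK}, the majorization conditions of Yu~\cite{Yu1}, and the further sufficient conditions of Feinberg, Kasyanov, and Paliichuk~\cite{FKP}. These papers obtain policies from finite-valued solutions of optimality inequalities or equations. Hern\'andez-Lerma and Lasserre~\cite{HL94} obtained an inequality on a subset of states, and optimality on that subset. A finite nonnegative solution can fail to exist merely because the time needed to reach the favorable states has an infinite mean; see Yu~\cite[Example~3.1]{Yu2}.

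Assumption~\as{B_\psi} allows this. It concerns the excess cost paid before the process reaches a state with a finite limiting relative value, plus that value. Only an arbitrarily slowly growing function of this quantity has to be integrable, under a policy that may be randomized and history-dependent. The difficulty is to replace such policies by one stationary policy that works from all states. For the related problem of reaching a goal, stationary policies are adequate for countable models (Ornstein~\cite{Orn}) and for certain absolutely continuous ones (Dubins and Sudderth~\cite{DS}), but not for general Borel models (Blackwell and Ramakrishnan~\cite{BlR}). Our construction is given in Lemma~\ref{stat}.

Sample-path optimality is known under geometric ergodicity; see Hern\'andez-Lerma, Vega-Amaya, and Carrasco~\cite{HVC}. For strictly unbounded costs, the closest results are those of Lasserre~\cite{Las}, Vega-Amaya~\cite{VA}, Hern\'andez-Lerma and Lasserre~\cite[Section~11.4]{HL99}, and Yu~\cite[Theorem~3.5]{Yu2}. They give an almost sure lower bound for all policies, which an optimal policy attains as a lower limit. To obtain convergence from every initial state, they use positive Harris recurrence. The new part of (ii) consists of the upper bounds, which hold even if the optimal chain is transient.

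Section~\ref{s7} shows that Assumption~\as{B_\psi} goes beyond optimality inequalities and that the additional conditions in Theorem~\ref{main} cannot be dropped.

\section{Model Description}\label{s2}

The state space $\X$ and the action space $\A$ are Borel subsets of Polish spaces. The sets $A(x)\subseteq\A$ of available actions have a Borel graph $\Gr$, which contains the graph of a Borel mapping from $\X$ to $\A$. The transition probability $q(dy|x,a)$ is a Borel stochastic kernel. The one-step cost $c$ is a Borel function on $\Gr$ that is bounded below. We add a constant to it and assume throughout that $0\le c\le+\infty$. We write
\[
qf(x,a)=\int_\X f(y)\,q(dy|x,a).
\]

Policies are Borel measurable and may be randomized and history-dependent. A \emph{stationary} policy is a Borel mapping $\phi:\X\to\A$ with $\phi(x)\in A(x)$; in particular, it is nonrandomized. A state $x$ and a policy $\pi$ determine a probability $P^\pi_x$, with expectation $\E^\pi_x$, on the trajectories $(x_0,a_0,x_1,\ldots)$. Let $\Fc_n$ be generated by $(x_0,a_0,\ldots,x_n)$. Given $\Fc_n$, the rest of the trajectory has the law $P^{\pi'}_{x_n}$, where the policy $\pi'$ is the continuation of $\pi$ after the observed history.

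Put
\[
c_n=c(x_n,a_n),\qquad S_N=\sum_{n=0}^{N-1}c_n,\qquad Z_N=S_N/N,
\]
and, for $\alpha\in[0,1)$,
\[
v^\pi_N(x)=\E^\pi_xS_N,\qquad v^\pi_\alpha(x)=\E^\pi_x\sum_{n\ge0}\alpha^nc_n,\qquad w^\pi(x)=\limsup_{N\to\infty}\E^\pi_xZ_N.
\]
The infima of the last two quantities over all policies are $v_\alpha(x)$ and $w(x)$. A policy $\pi$ is \emph{average-cost optimal} if $w^\pi=w$. It is \emph{sample-path optimal} if for each $x$ there is a number $\lambda$ such that $Z_N\to\lambda$ $P^\pi_x$-a.s., while $\liminf_NZ_N\ge\lambda$ $P^{\pi'}_x$-a.s.\ for every policy $\pi'$.

A sequence $z_n$ converges to $\lambda$ \emph{in logarithmic density} if
\[
\lim_{N\to\infty}\frac1{\log N}\sum_{n=1}^N\frac{{\bf 1}\{|z_n-\lambda|>\delta\}}{n}=0\qquad\text{for all }\delta>0.
\]

We use two classical facts about nonnegative sequences; see, e.g.,~\cite{BFZ}. The first is the inequality
\begin{equation}\label{abel}
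\limsup_{\alpha\uparrow1}(1-\alpha)v^\pi_\alpha(x)\le w^\pi(x).
\end{equation}
The second is the Hardy--Littlewood theorem: if $(1-\alpha)v^\pi_\alpha(x)$ has a finite limit as $\alpha\uparrow1$, then $v^\pi_N(x)/N$ has the same limit.

\section{General Assumptions and Auxiliary Results}\label{s3}

A function $g:\Gr\to[0,\infty]$ is called \emph{$\K$-inf-compact} if it is lower semi-continuous and has the following property: whenever $y_n\to x$ in $\X$, $b_n\in A(y_n)$, and $\sup_ng(y_n,b_n)<\infty$, a subsequence of $\{b_n\}$ converges to a point of $A(x)$. The following assumptions are taken from~\cite{FKZ}.

\medskip\noindent\textbf{Assumption \as{W^*}.} The function $c$ is $\K$-inf-compact, and $qf$ is continuous on $\Gr$ for each bounded continuous function $f$.

\medskip\noindent\textbf{Assumption \as{Wu}.} Assumption~\as{W^*} holds, and $c$ is inf-compact, that is, the sets $\{(x,a)\in\Gr:c(x,a)\le L\}$, $L<\infty$, are compact.

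\medskip\noindent\textbf{Assumption \as{G}.} $w^*:=\inf_{x}w(x)<\infty$.

\medskip
Under Assumption~\as{G} define
\[
m_\alpha=\inf_xv_\alpha(x),\quad u_\alpha=v_\alpha-m_\alpha,\quad
\underline w=\liminf_{\alpha\uparrow1}(1-\alpha)m_\alpha,\quad \ow=\limsup_{\alpha\uparrow1}(1-\alpha)m_\alpha.
\]
By (\ref{abel}), $m_\alpha<\infty$ and $\ow\le w^*$. Assumption~\as{B} adds to \as{G} the condition $\sup_\alpha u_\alpha(x)<\infty$ for all $x$. Assumption~\as{\underline B} adds to \as{G} the condition $\liminf_{\alpha\uparrow1}u_\alpha(x)<\infty$ for all $x$.

We need three results from~\cite{FKZ}, numbered as in its arXiv version.

\begin{lemma}[{\cite[Lemmas 3.3 and 3.4]{FKZ}}]\label{sel}
For any action sets as in Section~\ref{s2} and any $\K$-inf-compact function $g$, the sets $\{a\in A(x):g(x,a)\le L\}$, $L<\infty$, are compact. The function $x\mapsto\inf_{a\in A(x)}g(x,a)$ is lower semi-continuous, and the infimum is attained by a Borel selector.
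\end{lemma}

\begin{lemma}[{\cite[Lemma 3.5]{FKZ}}]\label{fatou}
If probabilities $\mu_n$ on a metric space converge weakly to $\mu$, and $h_n$ are Borel functions with values in $[0,\infty]$, then
\[
\int\liminf_{n\to\infty,\,y'\to y}h_n(y')\,\mu(dy)\le\liminf_{n\to\infty}\int h_n\,d\mu_n .
\]
\end{lemma}

In particular, under Assumption~\as{W^*} the function $qV$ is lower semi-continuous for each lower semi-continuous $V:\X\to[0,\infty]$.

\begin{lemma}[{\cite[Theorem 4.1]{FKZ}}]\label{disc}
Under Assumption~\as{W^*}, for each $\alpha\in(0,1)$ the function $v_\alpha$ is lower semi-continuous, and there is a stationary policy $\phi_\alpha$ such that
\[
v_\alpha(x)=v_\alpha^{\phi_\alpha}(x)=c(x,\phi_\alpha(x))+\alpha\, qv_\alpha(x,\phi_\alpha(x)),\qquad x\in\X.
\]
\end{lemma}

\section{Expected Total Discounted Costs}\label{s4}

This section derives lower bounds that hold for all policies. The arguments are standard uses of the resolvent identity, martingales, and tightness, and we claim no novelty for them. Assumption~\as{G} is in force. For $K\in(0,\infty]$ let
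\[
m^K_\alpha=\inf_{x,\pi}\E^\pi_x\sum_{n\ge0}\alpha^n\min\{c_n,K\},
\]
so that $m^\infty_\alpha=m_\alpha$. Since continuations of policies are policies,
\begin{equation}\label{cont}
\E^\pi_x\Big[\sum_{k\ge0}\alpha^k\min\{c_{n+k},K\}\,\Big|\,\Fc_n\Big]\ge m^K_\alpha\qquad P^\pi_x\text{-a.s.}
\end{equation}

\begin{lemma}\label{mono}
The quantity $(1-\alpha)m^K_\alpha$ is nondecreasing in $\alpha$ and in $K$. In particular, $(1-\alpha)m_\alpha\uparrow\ow=\underline w$ as $\alpha\uparrow1$.
\end{lemma}

\begin{proof}
Monotonicity in $K$ is clear. For $\alpha<\beta<1$, multiply the identity
$\beta^n=\alpha^n+(\beta-\alpha)\sum_{k=1}^n\beta^{k-1}\alpha^{n-k}$
by $\E^\pi_x\min\{c_n,K\}$, sum over $n$, and apply (\ref{cont}). This gives
\[
m^K_\beta\ge m^K_\alpha\Big(1+\frac{\beta-\alpha}{1-\beta}\Big)=\frac{1-\alpha}{1-\beta}\,m^K_\alpha .\qedhere
\]
\end{proof}

Thus the function
\[
\varepsilon(T)=\ow-\frac1T\,m^T_{1-1/T},\qquad T\ge1,
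\]
is nonnegative and nonincreasing. It measures how much can be saved per unit time by discounting with the horizon $T$ and truncating costs at the level $T$.

\medskip\noindent\textbf{Assumption \as{U}.} $\varepsilon(T)\to0$ as $T\to\infty$.

\medskip\noindent\textbf{Assumption \as{D}.} $\displaystyle\int_1^\infty\frac{\varepsilon(T)}{T}\,dT<\infty$.

\medskip
Assumption~\as{D} implies Assumption~\as{U}. For bounded costs it is equivalent to
\[
\int_0^1\Big(\frac{\ow}{1-\alpha}-m_\alpha\Big)d\alpha<\infty .
\]
It can be checked by one-step inequalities. If a Borel function $h:\X\to[0,L]$ satisfies $\min\{c,T\}+qh-h\ge\ow-\delta$ on $\Gr$, then summation with the weights $(1-1/T)^n$ gives $\varepsilon(T)\le\delta+L/T$.

\begin{lemma}\label{U}
Assumption~\as{U} holds if $c$ is bounded or if Assumption~\as{Wu} holds.
\end{lemma}

\begin{proof}
For bounded costs this follows from Lemma~\ref{mono}. The other case is proved in Appendix~\ref{app}.
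\end{proof}

\begin{lemma}\label{low}
For every policy $\pi$, state $x$, and $N\ge1$,
\begin{equation}\label{short}
\E^\pi_x(\ow-Z_N)^+\le\varepsilon(N^{1/8})+2N^{-1/4}.
\end{equation}
Under Assumption~\as{U}, $\liminf_NZ_N\ge\ow$ $P^\pi_x$-a.s.
\end{lemma}

\begin{proof}
Fix $T\ge1$. Let $Y_n$ be the left side of (\ref{cont}) with $K=T$ and $\alpha=1-1/T$. Then $T(\ow-\varepsilon(T))\le Y_n\le T^2$ and $Y_n\ge0$. The variables
\[
D_n=\min\{c_n,T\}+\alpha Y_{n+1}-Y_n
\]
are martingale differences with $|D_n|\le T^2$. Since $\min\{c_n,T\}=D_n+Y_n-Y_{n+1}+Y_{n+1}/T$, we have
\[
Z_N\ge\ow-\varepsilon(T)-\frac{T^2}N+\frac1N\sum_{n<N}D_n .
\]
The last term has $L^2$-norm at most $T^2N^{-1/2}$, and the choice $T=N^{1/8}$ proves (\ref{short}). For fixed $T$ this term tends to $0$ a.s., by the strong law for bounded martingale differences. Hence $\liminf_NZ_N\ge\ow-\varepsilon(T)$ a.s. It remains to let $T\to\infty$ along the integers.
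\end{proof}

\section{Average Costs Per Unit Time}\label{s5}

In this section Assumptions~\as{W^*} and \as{G} hold. As in~\cite{FKZ}, consider the lower semi-continuous function
\[
u(x)=\liminf_{\alpha\uparrow1,\ y\to x}u_\alpha(y)
=\sup_{\beta<1,\ r>0}\ \inf\{u_\alpha(y):\ \beta\le\alpha<1,\ {\rm dist}(y,x)<r\}.
\]
Here it may take the value $+\infty$. Put $\X_0=\{x:u(x)<\infty\}$ and $e(x,a)=(c(x,a)-\ow)^+$. For a Borel set $C\subseteq\X$ let $\tau_C=\inf\{n\ge0:x_n\in C\}$, and define the \emph{excess cost}
\[
\Theta_C=\sum_{n<\tau_C}e(x_n,a_n)+u(x_{\tau_C}),
\]
where the last term is omitted if $\tau_C=\infty$. For $C=\X_0$ we write $\sigma$ and $\Theta$ instead of $\tau_C$ and $\Theta_C$.

Let $\Psi$ be the class of continuous, concave, increasing, unbounded functions $\psi:[0,\infty)\to[0,\infty)$, extended by $\psi(\infty)=\infty$. An example is $\psi(s)=\log\log(s+3)$.

\medskip\noindent\textbf{Assumption \as{B_\psi}.} There are a Borel set $C\subseteq\X$ and a function $\psi\in\Psi$ such that, for all $x\in\X$,
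\begin{equation}\label{mom}
\inf_\pi\E^\pi_x\psi(\Theta_C)<\infty .
\end{equation}

Assumption~\as{\underline B} gives $\X_0=\X$, and then (\ref{mom}) holds with $C=\X$. In general, (\ref{mom}) does not require $C$ to be reached, and $C$ may be empty.

\begin{theorem}\label{main}
Let Assumptions~\as{W^*} and \as{G} hold. Under Assumption~\as{B_\psi} there is a stationary policy $\phi$ such that
\begin{align}
&\ow+u(x)\ge c(x,\phi(x))+qu(x,\phi(x)),&&x\in\X_0,\label{acoi}\\
&P^\phi_x(\Theta<\infty)=1,&&x\in\X.\label{fin}
\end{align}
Every stationary policy $\phi$ satisfying (\ref{acoi}) and (\ref{fin}) has the following properties at each $x\in\X$.

{\rm\bf(a)} If $u(x)<\infty$, or if $c$ is bounded, or if $\{Z_N\}$ is uniformly integrable under $P^\phi_x$, then
\begin{equation}\label{opt}
w(x)=w^\phi(x)=\lim_{N\to\infty}\frac{v^\phi_N(x)}N=\lim_{\alpha\uparrow1}(1-\alpha)v_\alpha(x)=\underline w=\ow=w^*.
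\end{equation}

{\rm\bf(b)} With $P^\phi_x$-probability one, for all $K<\infty$,
\begin{equation}\label{logb}
\limsup_{N\to\infty}\frac1{\log N}\sum_{n=1}^N\frac{\min\{Z_n,K\}}n\le\ow .
\end{equation}

{\rm\bf(c)} Let Assumption~\as{U} hold, as it does for bounded or inf-compact costs. Then $Z_N\to\ow$ in $P^\phi_x$-probability, and $P^\phi_x$-a.s.\ $Z_N\to\ow$ in logarithmic density. For every policy $\pi$, $\liminf_NZ_N\ge\ow$ $P^\pi_x$-a.s.

{\rm\bf(d)} Let Assumption~\as{D} hold. Then $Z_N\to\ow$ $P^\phi_x$-a.s., and $\phi$ is sample-path optimal.
\end{theorem}

Under Assumption~\as{\underline B}, condition (\ref{fin}) is automatic and (\ref{acoi}) is the inequality in~\cite[Theorem~5.2]{FKZ}. Statements (a)--(d) then apply to all the policies provided by that theorem. In this case (a) also contains the conclusion of~\cite[Theorem~5.6]{FKZ}, obtained there under Assumption~\as{B}.

The proof is based on three lemmas. The first one follows the argument of~\cite[Theorem~6.1]{FKZ}, which does not need $u$ to be finite everywhere.

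\begin{lemma}\label{ineq}
There is a stationary policy $\phi^0$ satisfying (\ref{acoi}).
\end{lemma}

\begin{proof}
For $x\in\X_0$ choose $\alpha_n\uparrow1$ and $y_n\to x$ with $u_{\alpha_n}(y_n)\to u(x)$. Put $b_n=\phi_{\alpha_n}(y_n)$. By Lemma~\ref{disc},
\[
(1-\alpha_n)m_{\alpha_n}+u_{\alpha_n}(y_n)=c(y_n,b_n)+\alpha_n\,qu_{\alpha_n}(y_n,b_n).
\]
The left side tends to $\ow+u(x)$. Hence $c(y_n,b_n)$ is eventually bounded, and $b_n\to a\in A(x)$ along a subsequence. Lower semi-continuity of $c$ and Lemma~\ref{fatou}, applied to $h_n=\alpha_nu_{\alpha_n}$, give $c(x,a)+qu(x,a)\le\ow+u(x)$. The function $c+qu$ is $\K$-inf-compact, and its minimizing selector from Lemma~\ref{sel} is the required policy.
\end{proof}

The second lemma is the main step. A policy minimizing $\E^\pi_x\psi(\Theta_C)$ must in general remember the accumulated cost $s$, and the usual remedy is to add $s$ to the state; see, e.g., B\"auerle and Rieder~\cite{BR}. We treat $s$ as a part of the \emph{action}: it is chosen anew at each state, and large values are penalized. The minimization over a scalar resembles the one in optimized certainty equivalents~\cite{BT}. The resulting policy need not minimize the moment, but it is stationary and keeps the excess cost finite.

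\begin{lemma}\label{stat}
For each Borel set $C$ and each $\psi\in\Psi$ there is a stationary policy $\phi$ satisfying (\ref{acoi}) such that $P^\phi_x(\Theta<\infty)=1$ at every state $x$ at which (\ref{mom}) holds.
\end{lemma}

\begin{proof}
\emph{Step 1: an auxiliary recursion.} For a lower semi-continuous $V:\X\to[0,\infty]$, $(x,a)\in\Gr$, and $s\in[0,\infty)$, set
\[
G_V(x,a,s)=\max\big\{\psi(s),\ \psi(s+e(x,a))-\psi(s)+qV(x,a)\big\}.
\]
This function is lower semi-continuous. If $G_V(x,a,s)\le L$, then $\psi(s+e(x,a))\le2L$, which bounds both $s$ and $c(x,a)$. Therefore $G_V$ is $\K$-inf-compact for the action sets $A(x)\times[0,\infty)$. Define
\[
V_0=0,\qquad V_{k+1}(x)=\min\Big\{\psi(u(x)),\ \min_{a\in A(x),\,s\ge0}G_{V_k}(x,a,s)\Big\}.
\]
By Lemma~\ref{sel} and induction, these functions are lower semi-continuous and nondecreasing in $k$. Their limit $V$ is lower semi-continuous.

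\emph{Step 2: an upper bound.} We show by induction on $k$ that
\begin{equation}\label{ind}
V_k(x)+\psi(s)\le2\,\E^\pi_x\psi(s+\Theta_C)\qquad\text{for all }x,\ \pi,\text{ and }s\in[0,\infty).
\end{equation}
This is clear for $k=0$. Assume it for $k$. Let $J=\E^\pi_x\psi(s+\Theta_C)$, which we may suppose to be finite.

If $x\in C$, then $J=\psi(s+u(x))$, and $V_{k+1}(x)+\psi(s)\le\psi(u(x))+\psi(s)\le2J$.

Let $x\notin C$. Then $J$ is the mean, over the first action $a$, of
\[
J(a)=\int_\X\E^{\pi^a}_y\psi\big(s+e(x,a)+\Theta_C\big)\,q(dy|x,a),
\]
where $\pi^a$ is the continuation of $\pi$ after $(x,a)$. Choose $a\in A(x)$ with $J(a)\le J$. The number $s'=s+e(x,a)$ is then finite. Integrating (\ref{ind}), written for $y$, $\pi^a$, and $s'$, we get $qV_k(x,a)+\psi(s')\le2J$. Also $2\psi(s)\le2J$. These two inequalities say that $G_{V_k}(x,a,s)+\psi(s)\le2J$, which completes the induction.

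Taking $s=0$ in (\ref{ind}), we see that $V(x)<\infty$ whenever (\ref{mom}) holds.

\emph{Step 3: the policy.} Let $x\notin\X_0$ and $V(x)<\infty$. Since $\psi(u(x))=\infty$, we have $\min_{a,s}G_{V_k}(x,a,s)=V_{k+1}(x)\le V(x)$. Thus the compact sets $\{(a,s):G_{V_k}(x,a,s)\le V(x)\}$ are nonempty, and they decrease in $k$. At any common point of these sets, $G_V(x,a,s)\le V(x)$ by monotone convergence.

Let $(\phi^1(x),s(x))$ be a Borel minimizer of $G_V(x,\cdot,\cdot)$. We have proved that
\begin{equation}\label{drift}
G_V(x,\phi^1(x),s(x))\le V(x),\qquad x\notin\X_0,
\end{equation}
the case $V(x)=\infty$ being trivial. Put $\phi=\phi^0$ on $\X_0$ and $\phi=\phi^1$ elsewhere. This policy satisfies (\ref{acoi}).

\emph{Step 4: the excess cost is finite.} Let $V(x)<\infty$. Under $P^\phi_x$ write $s_k=s(x_k)$, $e_k=e(x_k,a_k)$, and $\Delta_k=\psi(s_k+e_k)-\psi(s_k)$. By (\ref{drift}),
\[
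V(x_{n\wedge\sigma})+\sum_{k<n\wedge\sigma}\Delta_k,\qquad n\ge0,
\]
is a nonnegative supermartingale, so almost all its trajectories are bounded. Fix such a trajectory. Then $\sum_{k<\sigma}\Delta_k<\infty$, and in particular $e_k<\infty$ for $k<\sigma$.

Inequality (\ref{drift}) also gives $\psi(s_k)\le V(x_k)$ for $k<\sigma$. Hence these $s_k$ are bounded by a finite number $s^*$. By concavity,
\[
\Delta_k\ge\psi(s^*+e_k)-\psi(s^*)\ge\min\{e_k,1\}\,\big(\psi(s^*+1)-\psi(s^*)\big),\qquad k<\sigma .
\]
The last factor is positive, so $\sum_{k<\sigma}\min\{e_k,1\}<\infty$. Therefore $\sum_{k<\sigma}e_k<\infty$. Finally, $u(x_\sigma)<\infty$ if $\sigma<\infty$, by the definition of $\sigma$.
\end{proof}

The third lemma gives upper bounds for trajectories starting in $\X_0$. Its proof uses a multiplicative supermartingale, as in Robbins and Siegmund~\cite{RS}, and geometric subsequences, as in Etemadi~\cite{Et}.

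\begin{lemma}\label{up}
Let a stationary policy $\phi$ satisfy (\ref{acoi}), and let $x\in\X_0$. Then
\begin{equation}\label{reg}
v^\phi_N(x)\le N\ow+u(x),\qquad N\ge0,
\end{equation}
and (\ref{logb}) holds $P^\phi_x$-a.s.\ for all $K<\infty$. Under Assumption~\as{D}, $\limsup_NZ_N\le\ow$ $P^\phi_x$-a.s.
\end{lemma}

\begin{proof}
By (\ref{acoi}) the process stays in $\X_0$ a.s., and
\begin{equation}\label{sm}
\E^\phi_x[S_{n+1}+u(x_{n+1})\,|\,\Fc_n]\le S_n+u(x_n)+\ow .
\end{equation}
This implies (\ref{reg}).

For $n\ge1$ put $R_n=(S_n+u(x_n))/n$. Fix $b>0$ and let $f(z)=(z-\ow)/(b+z)$, $z\ge0$. The function $f$ is bounded and increasing. By (\ref{sm}),
\[
\E^\phi_x[b+R_{n+1}\,|\,\Fc_n]\le b+R_n-\frac{R_n-\ow}{n+1}\le(b+R_n)\exp\Big(-\frac{f(R_n)}{n+1}\Big).
\]
Consequently,
\[
(b+R_N)\exp\Big(\sum_{n=1}^{N-1}\frac{f(R_n)}{n+1}\Big),\qquad N\ge1,
\]
is a nonnegative supermartingale, and it is a.s.\ bounded. Since $b+R_N\ge b$, $Z_n\le R_n$, and $f$ is bounded and increasing, we obtain
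\[
\sup_N\sum_{n=1}^N\frac{f(Z_n)}n<\infty\qquad\text{a.s.}
\]
For $z\ge0$, $K>0$, and $z'=\min\{z,K\}$,
\[
bf(z)\ge bf(z')=z'-\ow-\frac{z'(z'-\ow)}{b+z'}\ge z'-\ow-\frac{K^2}b .
\]
Thus the left side of (\ref{logb}) is at most $\ow+K^2/b$. Letting $b\to\infty$ along the integers proves (\ref{logb}).

Next, (\ref{reg}), (\ref{short}), and the identity $|z|=z+2(-z)^+$ give
\begin{equation}\label{L1}
\E^\phi_x|Z_N-\ow|\le\frac{u(x)}N+2\varepsilon(N^{1/8})+4N^{-1/4}.
\end{equation}
Fix $\theta>1$ and let $N_j=\lceil\theta^j\rceil$. Since $\varepsilon$ is nonincreasing,
\[
\sum_{j\ge1}\varepsilon(N_j^{1/8})\le\frac8{\log\theta}\int_1^\infty\frac{\varepsilon(T)}T\,dT .
\]
Under Assumption~\as{D}, the right side of (\ref{L1}) is therefore summable along $N_j$, and $Z_{N_j}\to\ow$ a.s. As $c\ge0$, we have $Z_N\le Z_{N_{j+1}}N_{j+1}/N_j$ for $N_j\le N\le N_{j+1}$. Hence $\limsup_NZ_N\le\theta\ow$ a.s., and we let $\theta\downarrow1$ along a sequence.
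\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Lemma~\ref{stat} gives the existence of $\phi$. Now let $\phi$ be any stationary policy satisfying (\ref{acoi}) and (\ref{fin}), and fix $x\in\X$.

We first extend the upper bounds to this initial state. On $\{\sigma=\infty\}$ we have $Z_N\le\ow+\Theta/N$, so $\limsup_NZ_N\le\ow$ a.s.\ on this event. On $\{\sigma<\infty\}$ we have $S_\sigma\le\sigma\ow+\Theta<\infty$ a.s., and
\[
Z_{\sigma+n}\le Z'_n+S_\sigma/n,\qquad n\ge1,
\]
where $Z'_n$ is the average of the first $n$ costs from time $\sigma$ on. By the strong Markov property, Lemma~\ref{up} applies to $Z'_n$. This proves (b). It also shows that $\limsup_NZ_N\le\ow$ a.s.\ under Assumption~\as{D}, which together with Lemma~\ref{low} proves (d).

On $\{\sigma\le N\}$, the strong Markov property and (\ref{reg}) give
\[
\E^\phi_x[S_N\,|\,\Fc_{\sigma\wedge N}]\le S_\sigma+(N-\sigma)\ow+u(x_\sigma)\le N\ow+\Theta .
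\]
On $\{\sigma>N\}$ this conditional expectation equals $S_N$, which is also at most $N\ow+\Theta$. By Jensen's inequality, (\ref{fin}), and bounded convergence, for each $K<\infty$,
\begin{equation}\label{tr}
\limsup_{N\to\infty}\E^\phi_x\min\{Z_N,K\}\le\lim_{N\to\infty}\E^\phi_x\min\{\ow+\Theta/N,K\}\le\ow .
\end{equation}

In each case listed in (a) we now have $w^\phi(x)\le\ow$. This follows from (\ref{reg}) if $u(x)<\infty$, and from (\ref{tr}) and uniform integrability otherwise. Since $\ow\le w^*\le w(x)\le w^\phi(x)$, these four numbers coincide. The inequalities $m_\alpha\le v_\alpha(x)\le v^\phi_\alpha(x)$, Lemma~\ref{mono}, and (\ref{abel}) show that $(1-\alpha)v_\alpha(x)$ and $(1-\alpha)v^\phi_\alpha(x)$ tend to $\ow$. The Hardy--Littlewood theorem completes the proof of (\ref{opt}).

Finally, let Assumption~\as{U} hold. The last assertion of (c) is in Lemma~\ref{low}. It implies that the bounded variables $(\ow-Z_n)^+$ tend to $0$ a.s. Moreover,
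\[
\min\{|Z_n-\ow|,1\}\le\min\{Z_n,\ow+1\}-\ow+2(\ow-Z_n)^+ .
\]
Taking expectations and using (\ref{tr}) gives convergence in probability. Taking logarithmic averages and using (\ref{logb}) gives a.s.\ convergence in logarithmic density.
\end{proof}

\section{Growth of Relative Values in Dominated Models}\label{s6}

We do not know whether, in general, the moment in (\ref{mom}) can be replaced by almost sure finiteness of $\Theta_C$. In the following situation a suitable function $\psi$ can be constructed, and one obtains a necessary and sufficient condition on $u_\alpha$.

\begin{theorem}\label{dom}
Let Assumption~\as{W^*} hold and $c$ be bounded. Suppose that all the measures $q(\cdot|x,a)$ are absolutely continuous with respect to one probability $\mu$, as is the case if $\X$ is countable. Suppose also that, for some $\delta>0$,
\[
\liminf_{\alpha\uparrow1}u_\alpha(x)<\infty\qquad\text{whenever}\qquad\inf_{a\in A(x)}c(x,a)<\ow+\delta .
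\]
Then a stationary policy satisfying (\ref{opt}) for all $x\in\X$ exists if and only if
\begin{equation}\label{sub}
\lim_{\alpha\uparrow1}(1-\alpha)u_\alpha(x)=0,\qquad x\in\X.
\end{equation}
In this case the policy can be chosen to satisfy (\ref{acoi}) and (\ref{fin}).
\end{theorem}

\begin{proof}
Necessity follows from (\ref{opt}) and Lemma~\ref{mono}. Let (\ref{sub}) hold. Outside $\X_0$ we have $c\ge\ow+\delta$. Since $(1-\alpha)m_\alpha\le\ow$, we get, with $\alpha^\infty=0$,
\[
v_\alpha(x)\ge\E^{\phi_\alpha}_x\Big[(1-\alpha^\sigma)\frac{\ow+\delta}{1-\alpha}+\alpha^\sigma m_\alpha\Big]\ge m_\alpha+\frac\delta{1-\alpha}P^{\phi_\alpha}_x(\sigma=\infty).
\]
Thus $P^{\phi_\alpha}_x(\sigma=\infty)\to0$ as $\alpha\uparrow1$.

Enumerate the pairs $(\alpha,N)$ with rational $\alpha\in(0,1)$ and integer $N\ge1$. Assign to $x$ the first pair with $P^{\phi_\alpha}_x(\sigma\le N)>1/2$. This assignment is Borel. Let $\pi$ follow $\phi_\alpha$ for $N$ steps, then choose a new pair according to the current state, and so on. Under $\pi$, from each initial state, $\sigma<\infty$ a.s., and hence $\Theta<\infty$ a.s.

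Let $\E^\pi_\mu=\int\E^\pi_x\,\mu(dx)$. Choose $L_j\ge2^j$ such that $\E^\pi_\mu\min\{\Theta/L_j,1\}\le2^{-j}$, and put $\psi(s)=\sum_{j\ge1}\min\{s/L_j,1\}$. Then $\psi\in\Psi$, and (\ref{mom}) holds with $C=\X_0$ for $\mu$-almost all $x$.

The policy $\phi$ from Lemma~\ref{stat} satisfies $P^\phi_x(\Theta<\infty)=1$ for $\mu$-almost all $x$. This equality is trivial for $x\in\X_0$. For all other $x$ it follows by conditioning on $x_1$, because $c$ is finite and $q(\cdot|x,\phi(x))\ll\mu$. Now Theorem~\ref{main}(a) applies.
\end{proof}

\section{Illustrative Examples}\label{s7}

All four examples satisfy Assumptions~\as{W^*} and \as{G}. Countable spaces carry the discrete topology.

\begin{example}[Assumption~\as{B_\psi} without a finite optimality inequality]
This is a controlled counterpart of the phenomenon in~\cite[Example~3.1]{Yu2}. Let $\X=[0,\infty)$, $A(x)=[0,1]$, and
\[
x_{n+1}=(x_n+a_n\xi_n)^+,\qquad c(x,a)=a^2+\min\{x,1\},
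\]
where the $\xi_n$ are independent and equal $\pm1$ with probability $1/2$ each. Then $m_\alpha=0$, $\ow=w^*=0$, and $u(0)=0$.

Let $\tau=\tau_{\{0\}}$. Under the constant action $1$, $P_x(\tau>n)=O(n^{-1/2})$ and $\Theta_{\{0\}}\le2\tau$. Thus Assumption~\as{B_\psi} holds with $\psi(s)=s^{1/3}$, and Theorem~\ref{main} gives a stationary optimal policy.

However, every policy has an infinite expected total cost from each $x>0$. Otherwise the martingale $M_n=x+\sum_{k<n\wedge\tau}a_k\xi_k$ would be bounded in $L^2$, and its limit would have the mean $x$. On the other hand, $M_\tau\le0$ if $\tau<\infty$, and finiteness of the total cost forces $M_n=x_n\to0$ if $\tau=\infty$. This is a contradiction.

Suppose that a Borel function $h$ is bounded below and satisfies $w^*+h\ge c+qh$ along a stationary policy. The expected total cost of this policy is at most $h(x)-\inf h$ wherever $h$ is finite. So $h(x)=\infty$ for all $x>0$. In particular, $\X_0=\{0\}$, and the condition in Assumption~\as{\underline B} fails at every state except $0$.
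\end{example}

\begin{example}[the conditions in (a) cannot be omitted]
Let $\X=\{o,z,1,2,\ldots\}$. From $o$ the process moves at no cost to $k$ with probability $2^{-k}$. At $k$ one can stay at the cost $1$ or move to $z$ at the cost $2^k$. The state $z$ is absorbing and has the cost $0$. Here $\ow=0$, $u(z)=0$, and $u(k)\le2^k$. Assumption~\as{B_\psi} holds with $C=\X\setminus\{o\}$ and $\psi(s)=\sqrt s$.

Moving to $z$ exactly from the states $k\le K$ gives the average cost $2^{-K}$ from $o$. Hence $w(o)=0$. A stationary policy that stays at some $k$ has an average cost of at least $2^{-k}$ from $o$. The remaining stationary policy has an infinite average cost from $o$. Thus no stationary policy is average-cost optimal.
\end{example}

\begin{example}[Assumption~\as{U} cannot be omitted from (c)]
Let $\X=\{1,2,\ldots\}\times\{0,1\}$, with a single action and $c(n,i)=i2^n$. From $(n,i)$ the chain moves to $(n+1,1)$ with probability $2^{-n-1}$ and to $(n+1,0)$ otherwise. Then $v_\alpha=c+\alpha/(1-\alpha)$. Hence $u_\alpha=c$, Assumption~\as{B} holds, and $\ow=1$. By the Borel--Cantelli lemma, $Z_N\to0$ a.s.
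\end{example}

\begin{example}[Assumption~\as{D} is sharp as a rate condition]
Let $g$ be any nonincreasing function on $[1,\infty)$ such that
\[
g(T)\to0,\qquad g(T)\ge T^{-1/2},\qquad\int_1^\infty\frac{g(T)}T\,dT=\infty .
\]
We construct a countable MDP with a single action and costs in $[1/2,2]$ with the following properties. Assumption~\as{\underline B} holds, $\ow=1$, and $\varepsilon(T)\le g(T)$ for large $T$, but $\limsup_NZ_N\ge5/4$ a.s.\ from every state.

\emph{Parameters.} Let $r_n=\min\{1,g(n^3)\}/4$. Then $r_n\downarrow0$ and $\sum_nr_n/n=\infty$. Start with $l_1=1$ and $d_0=1$. For $k=1,2,\ldots$, put
\[
\delta_n=\rho_n=\min\{r_n,d_{k-1}/2\},\qquad l_k\le n<n_k,
\]
where $n_k>l_k$ is chosen so that $\sum_{l_k\le n<n_k}\rho_n/n\ge1$. Then set $l_{k+1}=n_k+n_k^5$, $d_k=\min\{\delta_{n_k-1}/2,\,r_{l_{k+1}}\}$, and
\[
\delta_n=d_k,\quad\rho_n=0,\qquad n_k\le n<l_{k+1}.
\]
The sequence $\delta_n$ is nonincreasing, $0\le\rho_n\le\delta_n\le r_n$, $\sum_n\rho_n/n=\infty$, and
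\begin{equation}\label{par}
\delta_n\ge2d_k\ \text{ for }n<n_k,\qquad\delta_n+\rho_n\le d_k\ \text{ for }n\ge n_k .
\end{equation}

\emph{The chain.} Stage $n\ge1$ consists of a main state $n$, with the cost $1-\delta_n-\rho_n$, and a corridor of $n$ states, each with the cost $2$. From the main state $n$, with probability $\rho_n/n$, the chain passes through the corridor and then enters the main state $n+1$. Otherwise it moves to $n+1$ directly.

\emph{The function $\varepsilon$.} Let $h=0$ at main states. In a corridor let $h$ be the number of its remaining states, including the current one. Then $c+qh\le1+h$, so $\ow\le w^*\le1$.

Let $T\ge2$ and $j=\lceil T^{1/3}\rceil$. The cost is at least $1-2r_j$ except at the main states $1,\ldots,j-1$, each of which is visited at most once. Hence
\[
1-\frac{m_{1-1/T}}T\le2r_j+\frac jT\le\frac{g(T)}2+2T^{-2/3}.
\]
Therefore $\ow=1$, and $\varepsilon(T)\le g(T)$ for large $T$.

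\emph{Assumption~\as{\underline B}.} Take a large $k$ and $\alpha=1-n_k^{-4}$. Replace $c$ by $\tilde c=c-1+d_k$, which does not change $u_\alpha$. Denote the new discounted value by $\tilde v$. We have $|\tilde c|\le2$. By (\ref{par}), $\tilde v\ge0$ in all stages $n\ge n_k$. From the main state $n_k$ the first $n_k^5$ costs $\tilde c$ vanish, so $\tilde v(n_k)\le2n_k^4\exp(-n_k)\le1$.

From a state $x$ in a stage $n<n_k$, the main state $n_k$ is reached at a time $\tau\le n_k^2$. Let $H(x)=\E_x\sum_{t<\tau}\tilde c(x_t)$, and let $H(n_k)=0$. Since $2\sum_{t<\tau}(1-\alpha^t)\le\tau^2n_k^{-4}\le1$,
\[
H(x)-1\le\tilde v(x)\le H(x)+2 .
\]
At main states,
\[
H(n)=-\sum_{j=n}^{n_k-1}\big(\delta_j-d_k(1+\rho_j)\big),
\]
and each summand lies in $[0,1]$ by (\ref{par}). In the $n$th corridor, $H(n+1)\le H(x)\le H(n+1)+2n$. Consequently, $H(1)\le0$, and $H(1)\le H(x)\le H(1)+3n$ throughout stage $n$.

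It follows that $\inf\tilde v\ge H(1)-1$ and $u_\alpha(x)\le3n+3$ in each stage $n<n_k$. Letting $k\to\infty$ proves Assumption~\as{\underline B}.

\emph{Trajectories.} Entries into corridors are independent events whose probabilities have an infinite sum. So a.s.\ infinitely many corridors are traversed. At the time $N$ when the chain has just traversed the $n$th corridor, it has made at most $n$ steps at main states and at least $n$ steps in corridors. Thus $Z_N\ge(1/2+2)/2=5/4$.

In addition, $Z_{N'}\ge10/9$ for $N\le N'\le9N/8$. Hence the set $\{N':Z_{N'}\ge10/9\}$ a.s.\ has a positive upper natural density. So logarithmic density cannot be replaced by natural density in Theorem~\ref{main}(c).
\end{example}

\appendix
\section{Proof of Lemma~\ref{U}}\label{app}

Let Assumption~\as{Wu} hold. By Lemma~\ref{mono}, $\lim_{T\to\infty}\varepsilon(T)\le\ow-(1-\alpha)m^K_\alpha$ for all $\alpha\in(0,1)$ and $K<\infty$. It is therefore enough to show that $\lim_{K\to\infty}m^K_\alpha\ge m_\alpha$ for each fixed $\alpha\in(0,1)$.

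For $K=1,2,\ldots$, choose an initial state and a policy whose truncated discounted cost is at most $m^K_\alpha+1/K$. Let $P_K$ be the corresponding law on $\Gr^\infty$. For $K\ge L>0$,
\[
P_K(c_n>L)\le\alpha^{-n}(m_\alpha+1)/L .
\]
The sets $\{c\le L\}$ are compact, and any finite family of probabilities on a Borel subset of a Polish space is tight. Thus, for each $n$, the laws of $(x_n,a_n)$ form a tight family. Hence $\{P_K\}$ is tight, and a subsequence converges weakly to a probability $P$ on $\Gr^\infty$.

For bounded continuous functions $F$ and $f$, the function
\[
F(x_0,a_0,\ldots,x_n,a_n)\,\big(f(x_{n+1})-qf(x_n,a_n)\big)
\]
is bounded and continuous. Its integral vanishes under every $P_K$, and so it vanishes under $P$. Therefore, under $P$, the conditional law of $x_{n+1}$ given $(x_0,a_0,\ldots,x_n,a_n)$ is $q(\cdot|x_n,a_n)$. The conditional laws of $a_n$ given $\Fc_n$, modified on null sets by a fixed selector, form a policy. Thus $P$ is generated by a policy and an initial distribution, and
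\[
\int\sum_{n\ge0}\alpha^nc_n\,dP\ge m_\alpha .
\]

For each $L<\infty$ the function $\sum_n\alpha^n\min\{c_n,L\}$ is bounded and lower semi-continuous. By weak convergence, its integral under $P$ is at most $\lim_{K\to\infty}m^K_\alpha$. Monotone convergence as $L\to\infty$ completes the proof.\qed

\end{document}
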